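\documentclass[pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ly}{\mathcal L}

\begin{document}

\title{Sharp critical couplings for the transition to reconstructibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The links of a network are often inferred by thresholding the correlations between its units. For noisy linear units with diffusive coupling, L\"unsmann, Kirst and Timme showed that this recovers each network below some unspecified coupling strength that depends on the topology. Here we locate the transition, both in the worst case and in the typical case. We prove that every unweighted directed network with in-degrees at most $\Delta$ is reconstructible at all coupling strengths $\alpha\le a_1/\Delta$, whatever its size and out-degrees, where $a_1=0.4794\ldots$ solves $a(a^2+4a+8)=4\sqrt{1+a}$. This constant is optimal, and we also find the optimal constant for every range of link weights. Directed random networks of $N$ units and mean degree $d\gg\ln N$ remain reconstructible far beyond the weak coupling regime. They undergo a sharp transition at an explicit coupling strength of order $N/\sqrt{d^3\ln N}$, which is set by their extreme in-degrees.
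\end{abstract}

\maketitle

\section*{Introduction}

In neural circuits, gene regulation and many other networked systems, the activity of the units is much easier to record than their interactions \cite{Timme2014}. A common response is to draw a link wherever two units are strongly correlated. Shared inputs and indirect paths also create correlations, so this rule can fail even with unlimited data.

L\"unsmann, Kirst and Timme \cite{LKT} studied the problem for diffusively coupled linear units driven by independent noise. Their main result is that each network $A$ has a critical coupling $\alpha_c(A)>0$ below which some threshold separates all links from all non-links. The proof is a Taylor expansion at fixed $A$, and it gives no value for $\alpha_c(A)$. How weak must the coupling be if the topology is unknown? Which networks fail first? And where does a typical large network fail?

The closest quantitative result we know concerns a different model. For Ising spins on undirected graphs of maximum degree $\Delta$, Bento and Montanari \cite{BM} showed that thresholding succeeds below the coupling $\operatorname{artanh}(1/(2\Delta))$ and can fail above a constant multiple of $1/\Delta$. More recently, Malizia, Battiston and Kirkley \cite{MBK} derived windows of sample sizes for reconstructing undirected networks from pairwise dependencies in spin and epidemic dynamics, using tree and mean-field approximations. For linear stochastic dynamics, recovery guarantees exist for $\ell_1$-regularized estimators of the drift \cite{BIM,DDK}. On random graphs, Matta, Santos and Sayed \cite{MSS} showed that degree concentration separates links from non-links for estimators such as the Granger estimator, and Du, Ha and Sol\'e-Pi \cite{DHS} studied how much voter model data is needed for recovery. None of these works determines the critical coupling of Ref.~\cite{LKT}.

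Here we answer the three questions. We give a lower bound on $\alpha_c(A)$ that involves only the largest in-degree and the range of the weights, together with an explicit threshold. We construct networks showing that its constant cannot be improved. Finally, we determine $\alpha_c$ asymptotically, including its constant, for random networks ranging from just above logarithmic degree to the dense regime.

\section*{Model and Methods}

We use the model of Ref.~\cite{LKT},
\begin{equation}\label{eq:model}
\dot x_i=-x_i+\alpha\sum_{j=1}^N A_{ij}(x_j-x_i)+\gamma\eta_i(t),
\end{equation}
with coupling strength $\alpha>0$ and independent standard white noises $\eta_i$. The weight $A_{ij}$ is positive if unit $j$ acts on unit $i$ and zero otherwise, and $A_{ii}=0$. By absorbing the largest weight into $\alpha$ we may assume
\begin{equation}\label{eq:weights}
A_{ij}\in\{0\}\cup[w,1]\qquad\text{for some }0<w\le1 .
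\end{equation}
Unweighted networks have $w=1$. We call $k_i=\sum_jA_{ij}$ the in-degree of $i$; it is at most the number of inputs of $i$. The Laplacian is $L=\operatorname{diag}(k_i)-A$.

The stationary correlations $C_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$ do not depend on $\gamma$, so we set $\gamma^2=2$. The covariance matrix is then \cite{Gardiner}
\begin{equation}\label{eq:cov}
\sigma=2\int_0^\infty e^{-2t}e^{-\alpha Lt}e^{-\alpha L^\T t}\,\dd t .
\end{equation}
With $u_i=\alpha k_i$ and $r_i=1+u_i$, it solves the Lyapunov equation $\Ly(\sigma)=2I$, where
\begin{equation}\label{eq:lyap}
\Ly(M)_{ij}=(r_i+r_j)M_{ij}-\alpha\,(AM+MA^\T)_{ij}.
\end{equation}

Let $B=A+A^\T$. A pair $i\ne j$ is a \emph{link} if $B_{ij}>0$ and a \emph{non-link} otherwise. The network is \emph{reconstructible} at $\alpha$ if there is a threshold $\theta$ with $C_{ij}>\theta$ for all links and $C_{ij}\le\theta$ for all non-links. Its critical coupling is
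\begin{equation}
\alpha_c(A)=\inf\{\alpha>0:\ A\text{ is not reconstructible at }\alpha\}.
\end{equation}

Instead of expanding \eqref{eq:cov} in $\alpha$, we read it probabilistically. Consider a random walker that jumps from $i$ to $j$ at rate $\alpha A_{ij}$. Started at $i$, it has the distribution $\pi^i_t=e^{-\alpha L^\T t}e_i$ at time $t$, where $e_i$ is the $i$th unit vector. Thus
\begin{equation}\label{eq:walk}
\sigma_{ij}=2\int_0^\infty e^{-2t}\,\pi^i_t\cdot\pi^j_t\,\dd t\ \ge0
\end{equation}
is the probability that two independent walkers occupy the same unit at an exponentially distributed time. Expressing covariances through pairs of walks is a known device \cite{SP,Lizier}, akin to duality for the voter model \cite{Liggett}. We use it to optimize over all topologies at once.

\section*{Results}

\subsection*{An optimal coupling bound for all topologies.}

Define
\begin{equation}\label{eq:phi}
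\phi(a)=\frac{a\,(a^2+4a+8)}{4\sqrt{1+a}},\qquad a\ge0 .
\end{equation}
The ratio $\phi(a)/a$ increases from the value $2$, so $\phi'\ge2$. Let $a_w$ be the unique solution of $\phi(a)=w$. Then $a_w\le a_1=0.4794\ldots<1/2$.

\begin{theorem}\label{thm:worst}
Let $0<w\le 1$.

(i) Let $\Delta\ge1$. Every network with weights \eqref{eq:weights} and in-degrees $k_i\le\Delta$ is reconstructible whenever $a:=\alpha\Delta\le a_w$. A threshold that works for all these networks is
\begin{equation}\label{eq:theta}
\theta=\frac{\alpha w}{(2+a)\sqrt{1+a}\,(1+b)},\qquad b=\frac{\alpha a(2+a)}{4(1+a)} .
\end{equation}

(ii) There is an absolute constant $K$ with the following property. For every integer $\Delta\ge2$, some connected network of $\Delta+2$ units with weights \eqref{eq:weights} and in-degrees $k_i\le\Delta$ is not reconstructible at any $\alpha$ with $a_w+K/\Delta\le\alpha\Delta\le1/2$.
\end{theorem}

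Part (i) contains the result of Ref.~\cite{LKT} and makes it uniform in the size and the out-degrees of the network. Together, the two parts give the worst-case critical coupling among networks with weights \eqref{eq:weights},
\begin{equation}\label{eq:inf}
\inf_{A:\ \max_ik_i\le\Delta}\alpha_c(A)=\frac{a_w}{\Delta}+O(\Delta^{-2}),
\qquad
\inf_{A\text{ on }N\text{ units}}\alpha_c(A)=\frac{a_w}{N}+O(N^{-2}).
\end{equation}
On the scale $\alpha\sim1/\Delta$, every order of the weak coupling expansion can contribute as much as the first, up to a constant factor. The value $a_w$ therefore cannot be read off from a truncated expansion. Part (i) is proved in Appendices~\ref{app:walk} and~\ref{app:below}.

\subsection*{Which networks fail first?}

The network in part (ii) combines the common cause and relay structures of Ref.~\cite{LKT} with a hierarchy. It has units $X_1,X_2,Y_1,\ldots,Y_m$ and $Z$, where $m=\Delta-1$, and the following interactions:
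\begin{enumerate}
\item Each of $X_1,X_2$ acts on every $Y_n$, and every $Y_n$ acts on both, with weight $1$.
\item $Y_n$ acts on $Y_{n'}$ with weight $1$ whenever $n<n'$.
\item $X_1$ acts on $Z$ with weight $w$.
\end{enumerate}
Each $Y_n$ is both a common cause and a relay for the non-link $X_1X_2$. The hierarchy drives the two walkers in \eqref{eq:walk} towards the same few units, to leading order as fast as any topology can. The link $X_1Z$ is weak, because $X_1$ averages over many inputs and fluctuates little, while $Z$ is dominated by its own noise. Appendix~\ref{app:extremal} shows that $C_{X_1X_2}$ overtakes $C_{X_1Z}$ at $\alpha\Delta=a_w+O(1/\Delta)$.

\subsection*{Sharp transition in random networks.}

Typical networks do much better. Let the $A_{ij}\in\{0,1\}$, $i\ne j$, be independent and equal to $1$ with probability $p=p(N)$. Write $d=Np$ and $\kappa_i=k_i-d$, and set
\begin{equation}\label{eq:astar}
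\alpha_\star=\frac{1}{2p\sqrt{d(1-p)}\,\bigl(\sqrt{2\ln N}+\sqrt{\ln(Nd)}\bigr)} .
\end{equation}

\begin{theorem}\label{thm:random}
Suppose that $d/\ln N\to\infty$ and $p\le p_0$ for a constant $p_0<1$. Fix $0<\varepsilon<1$. With probability tending to one as $N\to\infty$, the network is reconstructible at every $\alpha\le(1-\varepsilon)\alpha_\star$ and at no $\alpha\ge(1+\varepsilon)\alpha_\star$. In particular, $\alpha_c(A)/\alpha_\star\to1$ in probability.
\end{theorem}

The proof in Appendix~\ref{app:random} rests on a formula for the correlations that holds uniformly over all pairs $i\neq j$ and all $\alpha>0$:
\begin{equation}\label{eq:expansion}
C_{ij}=c+\lambda\Bigl[B_{ij}+c\,\bigl(\kappa_i+\kappa_j+O(\ln N)\bigr)+o(1)\Bigr].
\end{equation}
Here $\lambda>0$ and $c\in[0,1)$ do not depend on the pair, and
\begin{equation}\label{eq:c}
\frac{c}{1-c}=\alpha p\,(1+o(1))+O(1/d).
\end{equation}
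A link raises the correlation above a common background $c$, and the in-degrees of the two units modulate this background. Reconstruction fails once the extreme modulations outweigh one link. Out-degrees do not enter at this order. This agrees with the numerical finding of Ref.~\cite{LKT} that errors are governed by the heterogeneity of in-degrees and not of out-degrees.

For $p=1/2$, Theorem~\ref{thm:random} gives $\alpha_c\sim(2N\ln N)^{-1/2}$. The transition at this link probability was displayed against $\alpha N$ in Fig.~3b of Ref.~\cite{LKT}, for $N\le256$. In the directed ensemble, its position on that axis thus diverges as $\sqrt{N/(2\ln N)}$. For $\ln N\ll d\ll N^{2/3}(\ln N)^{-1/3}$ we even have $\alpha_\star\to\infty$. Such networks are, with high probability, reconstructible at any fixed coupling strength, however large.

\section*{Conclusions}

We have located the transition to reconstructibility whose existence was shown in Ref.~\cite{LKT}. A coupling is weak enough for all topologies if $\alpha\Delta\le a_w$, and no larger constant has this property. Random networks tolerate couplings that are larger by a factor of order $N/\sqrt{d\ln N}$. They fail through fluctuations of their in-degrees, whereas the worst networks fail through hierarchically ordered common causes. The stationary state is Gaussian with $C_{ij}\ge0$, so the same critical couplings hold for thresholding the mutual information $-\frac12\ln(1-C_{ij}^2)$.

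Like Ref.~\cite{LKT}, we have assumed identical linear units and exactly known correlations. The second-order terms in \eqref{eq:inf} and the transition in random networks of mean degree $O(\ln N)$ are not determined here.

\appendix

\section{Random Walk Bounds on the Covariances}\label{app:walk}

Throughout, $|\cdot|$ is the Euclidean norm. We separate the walkers that have not yet moved from those that have,
\begin{equation}\label{eq:split}
\pi^i_t=e^{-u_it}e_i+q^i_t .
\end{equation}
Here $q^i_t(l)$ is the probability of being at $l$ at time $t$ after at least one jump. The vector $q^i_t$ is nonnegative, with total mass $1-e^{-u_it}$. Inserting \eqref{eq:split} into \eqref{eq:walk} gives
\begin{equation}\label{eq:decomp}
\sigma_{ij}=\frac{\delta_{ij}}{r_i}+T_{ij}+T_{ji}+Q_{ij},
\end{equation}
with the nonnegative terms
\begin{equation}
T_{ij}=2\int_0^\infty e^{-(2+u_i)t}q^j_t(i)\,\dd t,\qquad
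Q_{ij}=2\int_0^\infty e^{-2t}\,q^i_t\cdot q^j_t\,\dd t .
\end{equation}

\subsection{Both Walkers Move}

Let $S$ be a set of $n$ units. Wherever the walker is, jumps that land in $S$ occur at rate at most $\alpha n$. A walker that has moved and is in $S$ has made such a jump. Hence
\begin{equation}\label{eq:set}
\sum_{l\in S}q^i_t(l)\le1-e^{-\alpha nt}.
\end{equation}

We turn this into a bound on $|q^i_t|$ by the classical majorization argument \cite{HLP}. Fix $i$ and $t$. For $s>0$, let $f(s)$ be the $\lceil s\rceil$th largest entry of $q^i_t$, with $f(s)=0$ for $s>N$. Let $g(s)=\alpha te^{-\alpha ts}$ for $s\le k_i$ and $g(s)=0$ otherwise. Then
\begin{equation}\label{eq:major}
\int_0^sf\ \le\ 1-e^{-\alpha t\min(s,k_i)}=\int_0^sg .
\end{equation}
For integer $s$ this follows from \eqref{eq:set} and the total mass of $q^i_t$. It extends to all $s\ge0$, since the left side is linear between integers and the right side is concave.

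The function $f+g$ is nonnegative and nonincreasing, so it is a positive superposition of indicators of intervals $(0,s)$. Thus \eqref{eq:major} implies $\int(g-f)(g+f)\ge0$, that is,
\begin{equation}
|q^i_t|^2=\int_0^\infty f^2\le\int_0^\infty g^2=\frac{\alpha t}{2}\bigl(1-e^{-2u_it}\bigr).
\end{equation}
Integration over $t$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Q}
Q_{ii}\le\frac\alpha4\bigl(1-r_i^{-2}\bigr),\qquad Q_{ij}\le\sqrt{Q_{ii}Q_{jj}} .
\end{equation}

\subsection{One Walker Moves}

Suppose that $A_{ji}=0$, which includes the case $i=j$. The master equation of the walker gives $q^j_0(i)=0$ and
\begin{equation}\label{eq:master}
\frac{\dd}{\dd t}q^j_t(i)+u_i\,q^j_t(i)=\alpha\sum_lq^j_t(l)A_{li}\le\alpha\bigl(1-e^{-u_jt}\bigr).
\end{equation}
Multiply by $2e^{-(2+u_i)t}$ and integrate over $t$. The left side becomes $(2+2u_i)T_{ij}$, so
\begin{equation}\label{eq:T}
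T_{ij}\le\frac{\alpha\,u_j\,h(u_i)}{r_i+r_j},\qquad h(u):=\frac1{(1+u)(2+u)} .
\end{equation}

\section{Reconstructibility Below the Critical Coupling}\label{app:below}

We prove Theorem~\ref{thm:worst}(i) in three steps:
\begin{enumerate}
\item We maximize the bounds of Appendix~\ref{app:walk} over the in-degrees.
\item We show that every non-link has $C_{ij}\le\theta\,\phi(a)/w$.
\item We show that every link has $C_{ij}>\theta$.
\end{enumerate}
All three steps hold for $a=\alpha\Delta\le1/2$. For $a\le a_w$ we have $\phi(a)\le w$, so steps 2 and 3 give the claim.

\subsection{Maximizing over In-Degrees}

Put $\tau=\alpha a\,h(a)$ and let $b$ be as in \eqref{eq:theta}. Then
\begin{equation}\label{eq:taub}
\tau\le b<1,\qquad \tau+b=\frac{\alpha\,\phi(a)}{(2+a)\sqrt{1+a}} .
\end{equation}
All $u_i$ lie in $[0,a]$. By \eqref{eq:Q},
\begin{equation}
b_i:=r_iQ_{ii}\le\frac\alpha4\bigl(r_i-r_i^{-1}\bigr)\le b .
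\end{equation}
If $B_{ij}=0$, then \eqref{eq:T} and $2\sqrt{r_ir_j}\le r_i+r_j$ give
\begin{equation}\label{eq:TT}
\sqrt{r_ir_j}\,(T_{ij}+T_{ji})\le\frac\alpha2\bigl[u_jh(u_i)+u_ih(u_j)\bigr]\le\tau .
\end{equation}
For the last inequality, note that $h$ is convex. The bracket is therefore convex in each variable, and its maximum on $[0,a]^2$ is attained at a corner. The corner values are $0$, $a/2$ and $2ah(a)$. The last is the largest, since $h(a)\ge h(1/2)>1/4$.

Taking $i=j$ in \eqref{eq:decomp} and \eqref{eq:TT}, we obtain
\begin{equation}\label{eq:var}
1+b_i\le r_i\sigma_{ii}\le1+\tau+b<(1+b)^2 .
\end{equation}

\subsection{Non-Links}

For a non-link, \eqref{eq:decomp}, \eqref{eq:Q}, \eqref{eq:TT} and \eqref{eq:var} yield
\begin{equation}
C_{ij}\le\frac{\tau+\sqrt{b_ib_j}}{\sqrt{(1+b_i)(1+b_j)}}
\le\frac{\tau+\sqrt{b_ib_j}}{1+\sqrt{b_ib_j}}
\le\frac{\tau+b}{1+b}=\frac{\phi(a)}{w}\,\theta .
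\end{equation}
The third inequality uses $\tau<1$.

\subsection{Links}

Label the link so that $A_{ij}\ge w$. All covariances are nonnegative, so the Lyapunov equation gives $(r_i+r_j)\sigma_{ij}\ge\alpha w\sigma_{jj}$. By \eqref{eq:var},
\begin{equation}
C_{ij}\ge\frac{\alpha w}{r_i+r_j}\sqrt{\frac{\sigma_{jj}}{\sigma_{ii}}}
>\frac{\alpha w}{1+b}\cdot\frac{\sqrt{r_i}}{\sqrt{r_j}\,(r_i+r_j)} .
\end{equation}
The last factor decreases in $r_j$. At $r_j=1+a$ it increases in $r_i\in[1,1+a]$. It is therefore at least $1/[(2+a)\sqrt{1+a}]$, and $C_{ij}>\theta$. \qed

\section{The Extremal Network}\label{app:extremal}

We prove Theorem~\ref{thm:worst}(ii) for the network described in the Results. The units $X_1,X_2$ have in-degree $m$, the unit $Y_n$ has in-degree $n+1\le\Delta$, and $Z$ has in-degree $w$. Let $a=\alpha\Delta\le1/2$ and $u=\alpha m=a-\alpha$. All implied constants in this appendix are absolute.

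\subsection{The Non-Link $X_1X_2$}

A walker started at $X_1$ or $X_2$ never visits $Z$. By symmetry, its probability $y_n(t)$ of being at $Y_n$ is the same for both starting points. It enters $Y_n$ at rate $\alpha$ from each of $X_1,X_2,Y_{n+1},\ldots,Y_m$. By \eqref{eq:set},
\begin{equation}
\dot y_n+\alpha(n+1)y_n=\alpha\Bigl(1-\sum_{n'\le n}y_{n'}\Bigr)\ge\alpha e^{-\alpha nt}\ge\alpha e^{-\alpha(n+1)t}.
\end{equation}
Hence $y_n(t)\ge\alpha te^{-\alpha(n+1)t}$. Comparing a sum with an integral, we find
\begin{equation}\label{eq:Qlow}
Q_{X_1X_2}\ge2\sum_{n=1}^m\int_0^\infty e^{-2t}y_n^2\,\dd t
\ge\frac{\alpha^2}{2}\sum_{n=1}^m\frac1{(1+\alpha(n+1))^3}
=\frac\alpha4\bigl(1-(1+a)^{-2}\bigr)+O(\alpha^2).
\end{equation}

The sum $F=\sum_ny_n$ solves $\dot F=\alpha m(1-F)-2\alpha F$ with $F(0)=0$, so
\begin{equation}
F(t)=\frac m{m+2}\bigl(1-e^{-\alpha(m+2)t}\bigr)\ge\frac m{m+2}\bigl(1-e^{-ut}\bigr).
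\end{equation}
For $\{i,j\}=\{X_1,X_2\}$, the middle expression in \eqref{eq:master} equals $\alpha F(t)$. The integration that led to \eqref{eq:T} now gives
\begin{equation}\label{eq:Tlow}
(1+u)(T_{X_1X_2}+T_{X_2X_1})\ge\frac m{m+2}\,\alpha u\,h(u)=\tau+O(\alpha^2),
\end{equation}
where we used $2u/(m+2)\le2\alpha$.

By \eqref{eq:Qlow} and \eqref{eq:Tlow}, $(1+u)\sigma_{X_1X_2}\ge\tau+b-O(\alpha^2)$. By \eqref{eq:var}, both variances equal $(1+O(\alpha))/(1+u)$. With \eqref{eq:taub} we conclude that
\begin{equation}\label{eq:nonlinklow}
C_{X_1X_2}\ge\frac{\alpha\,\phi(a)}{(2+a)\sqrt{1+a}}-O(\alpha^2).
\end{equation}

\subsection{The Link $X_1Z$}

Write $\pi_t=\pi^{X_1}_t$ and $q_t=q^{X_1}_t$. Conditioning on the time of the jump from $Z$ to $X_1$ gives
\begin{equation}
\pi^Z_t=e^{-\alpha wt}e_Z+\alpha w\int_0^te^{-\alpha w(t-s)}\pi_s\,\dd s .
\end{equation}
By \eqref{eq:set}, every entry of $q_t$ is at most $\alpha t$. Therefore
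\begin{equation}
\pi_s\cdot\pi_t=e^{-u(s+t)}+e^{-us}q_t(X_1)+q_s\cdot\pi_t\le e^{-u(s+t)}+\alpha(s+t).
\end{equation}
Since $\pi_t(Z)=0$, it follows that
\begin{equation}
\sigma_{X_1Z}\le2\alpha w\int_0^\infty e^{-2t}\int_0^t\bigl[e^{-u(s+t)}+\alpha(s+t)\bigr]\dd s\,\dd t
=\alpha w\Bigl[h(u)+\frac{3\alpha}4\Bigr].
\end{equation}
Using $\sigma_{ii}\ge1/r_i$, we obtain
\begin{equation}\label{eq:linkup}
C_{X_1Z}\le\sigma_{X_1Z}\sqrt{(1+u)(1+\alpha w)}\le\frac{\alpha w}{(2+a)\sqrt{1+a}}+O(\alpha^2).
\end{equation}

By \eqref{eq:nonlinklow} and \eqref{eq:linkup}, there is an absolute constant $K$ such that $C_{X_1X_2}>C_{X_1Z}$ whenever $\phi(a)-w\ge K\alpha$. Because $\phi'\ge2$ and $\alpha\le1/\Delta$, this condition holds for $a\ge a_w+K/\Delta$. No threshold then separates links from non-links. \qed

\section{Reconstructibility of Random Networks}\label{app:random}

The proof of Theorem~\ref{thm:random} has four steps:
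\begin{enumerate}
\item We collect properties of $A$ that hold with high probability, that is, with probability tending to one. They do not involve $\alpha$, and the remaining steps are deterministic.
\item We show that the walkers quickly forget their starting points.
\item We use this to solve the Lyapunov equation approximately, entry by entry.
\item We derive \eqref{eq:expansion} and compare the weakest link with the strongest non-link.
\end{enumerate}
Let $\one$ be the all-ones vector, $\Pi=I-\one\one^\T/N$, and $\|\cdot\|$ the operator norm. Put
\begin{equation}
\ell=\ln N,\qquad \nu=\sqrt{\ell/d},\qquad
\Gamma_+=2\sqrt{2d(1-p)\ell},\qquad \Gamma_-=2\sqrt{d(1-p)\ln(Nd)},
\end{equation}
and $\Gamma=\Gamma_++\Gamma_-$. Then $\nu\to0$ and $\alpha_\star=1/(p\Gamma)$. Since $\Gamma$ is of order $\sqrt{d\ell}$, we have $\ell\ll\Gamma\ll d$. All error terms refer to $N\to\infty$ and are uniform in $\alpha>0$ and in the units.

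\subsection{Typical Properties of the Topology}

Let $W=AB+BA^\T=A^2+2AA^\T+(A^\T)^2$. We claim that the following hold with high probability.
\begin{itemize}
\item[(P1)] $\max_i|\kappa_i|=O(d\nu)$ and $\|L-d\Pi\|=O(d\nu)$.
\item[(P2)] $W_{ij}=4dp+o(d/\ell)$ for all $i\ne j$.
\item[(P3)] The maximum of $\kappa_i+\kappa_j$ over non-links is $(1+o(1))\Gamma_+$. Its minimum over links is $-(1+o(1))\Gamma_-$, and so is its minimum over links with $B_{ij}=1$.
\end{itemize}

\emph{Proof of (P1).} The first bound follows from Bernstein's inequality and a union bound. For the second we use the matrix Bernstein inequality (Theorem 1.6 of Ref.~\cite{Tropp}). It states that independent centered $N\times N$ matrices $M_n$ with $\|M_n\|\le1$, $\|\sum_n\mathbb EM_nM_n^\T\|\le d$ and $\|\sum_n\mathbb EM_n^\T M_n\|\le d$ satisfy
\begin{equation}
\mathbb P\Bigl(\Bigl\|\sum_nM_n\Bigr\|\ge t\Bigr)\le2N\exp\Bigl(-\frac{t^2}{2d+2t/3}\Bigr).
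\end{equation}
Applied to the matrices $(A_{ij}-p)e_ie_j^\T$, $i\neq j$, it gives $\|A-\mathbb EA\|=O(\sqrt{d\ell})=O(d\nu)$. Together with the first bound and $\mathbb EL=d\Pi$, this proves (P1).

\emph{Proof of (P2).} Each off-diagonal entry of $A^2$ and of $AA^\T$ is binomial with parameters $N-2$ and $p^2$. If $d\le N^{1/3}$, such an entry exceeds $6$ with probability at most $(Np^2)^7\le N^{-7/3}$. Then $dp$ and, with high probability, all off-diagonal $W_{ij}$ are $O(1)=o(d/\ell)$. If $d>N^{1/3}$, Bernstein's inequality and a union bound give $W_{ij}=4dp+O(\sqrt{d\ell})$, and $\sqrt{d\ell}=o(d/\ell)$.

\emph{Proof of (P3).} We use a standard estimate for a binomial variable $\xi$ with parameters $n,p$ and variance $\varsigma^2=np(1-p)$. If $z\to\infty$ and $z=o(\varsigma)$, then
\begin{equation}\label{eq:tail}
\mathbb P\bigl(\pm(\xi-np)\ge z\varsigma\bigr)=e^{-(1+o(1))z^2/2}.
\end{equation}
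Indeed, for $|y-np|=o(\varsigma^2)$ the relative entropy satisfies $nD(y/n\,\|\,p)=(1+o(1))(y-np)^2/(2\varsigma^2)$. The upper bound is then Chernoff's. By Stirling's formula, $\mathbb P(\xi=y)$ is of order $\varsigma^{-1}e^{-nD(y/n\|p)}$, and summing over $\lceil\varsigma\rceil$ consecutive values of $y$ gives the lower bound.

Fix $0<\zeta<1$. By \eqref{eq:tail}, $\mathbb P(2\kappa_i\ge(1+\zeta)\Gamma_+)=N^{-(1+\zeta)^2+o(1)}$. So with high probability all pairs have $\kappa_i+\kappa_j\le(1+\zeta)\Gamma_+$. Next, $k_i+k_j-B_{ij}$ is binomial with parameters $2N-4,p$ and is independent of $B_{ij}$. Hence
\begin{equation}
\mathbb P\bigl(B_{ij}>0,\ \kappa_i+\kappa_j\le-(1+\zeta)\Gamma_-\bigr)\le2p\,(Nd)^{-(1+\zeta)^2+o(1)} .
\end{equation}
Since $N^2p=Nd$, with high probability no such link exists.

It remains to find pairs that nearly attain these bounds. Let
\begin{equation}
S_\pm=\{i:\ \pm2\kappa_i\ge(1-\zeta)\Gamma_\pm\}.
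\end{equation}
The in-degrees are independent, so $|S_+|$ and $|S_-|$ are binomial. By \eqref{eq:tail}, their means are $N^{1-(1-\zeta)^2+o(1)}$ and $N(Nd)^{-(1-\zeta)^2/2+o(1)}$, and both diverge. Thus $|S_+|\to\infty$ and $p|S_-|^2\to\infty$ in probability. Condition on in-degrees for which these two quantities diverge and the first bound of (P1) holds. The rows of $A$ remain independent, and row $i$ is a uniformly random set of $k_i=(1+o(1))p(N-1)$ of the other units.

Group the units of $S_+$ into disjoint pairs. Each pair is independently a non-link with probability at least $(1-p_0)^2-o(1)$. With high probability, $S_+$ therefore contains a non-link.

Split $S_-$ into two parts $S_1,S_2$ of nearly equal size. Let $H$ be the number of pairs $(i,j)\in S_1\times S_2$ with $A_{ij}=1$. It is a sum of independent hypergeometric variables, so its variance is at most its mean, which is $(1+o(1))p|S_1||S_2|\to\infty$. Hence $H\to\infty$ in probability. The $H$ reverse entries $A_{ji}$ lie in the rows indexed by $S_2$, which are independent of those indexed by $S_1$. Row $j$ contains $n$ prescribed units with probability at most $(k_j/(N-1))^n$. Given the rows indexed by $S_1$, all reverse entries therefore equal $1$ with probability at most $(p_0+o(1))^H$. With high probability, $S_-$ thus contains a pair with $B_{ij}=1$.

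As $\zeta$ was arbitrary, (P3) follows. From now on we assume (P1)--(P3) and take $N$ large.

\subsection{Mixing of the Walkers}

Since $L\one=0$, the flow $e^{-\alpha L^\T t}$ preserves the subspace orthogonal to $\one$. On this subspace (P1) gives $\rho\cdot L^\T\rho\ge d|\rho|^2/2$. Hence
\begin{equation}\label{eq:contract}
|e^{-\alpha L^\T t}\rho|\le e^{-\alpha dt/2}|\rho|\qquad\text{for }\rho\perp\one .
\end{equation}
We draw two consequences.

First, $\|\pi^i_t-\pi^{i'}_t\|_1\le\min\{2,\sqrt{2N}e^{-\alpha dt/2}\}$ for all $i,i'$. The integral of this bound over $t\geq0$ is $O(\ell/(\alpha d))$. For any matrix $E$, the unique solution of $\Ly(M)=E$ is $M_{ij}=\int_0^\infty e^{-2t}\,\pi^i_t\cdot E\pi^j_t\,\dd t$. Changing one starting point at a time, we obtain for every matrix $M$
\begin{equation}\label{eq:osc}
\max_{i,j}M_{ij}-\min_{i,j}M_{ij}\le O\Bigl(\frac{\ell}{\alpha d}\Bigr)\,\max_{i,j}|\Ly(M)_{ij}| .
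\end{equation}

Second, let $\bar\pi_t=e^{-\alpha L^\T t}\one/N$ be the average of the $\pi^i_t$. The vector $L^\T\one=(L-d\Pi)^\T\one$ is orthogonal to $\one$ and has norm $O(d\nu\sqrt N)$. By \eqref{eq:contract},
\begin{equation}
\Bigl|\bar\pi_t-\frac{\one}{N}\Bigr|=\frac\alpha N\Bigl|\int_0^te^{-\alpha L^\T s}L^\T\one\,\dd s\Bigr|=O\Bigl(\frac\nu{\sqrt N}\Bigr).
\end{equation}
As $\bar\pi_t-\one/N$ is orthogonal to $\one$, \eqref{eq:walk} gives
\begin{equation}\label{eq:mean}
\frac1{N^2}\sum_{i,j}\sigma_{ij}=2\int_0^\infty e^{-2t}|\bar\pi_t|^2\,\dd t=\frac{1+O(\nu^2)}N .
\end{equation}

\subsection{Covariances at Arbitrary Coupling}

Set $r=1+\alpha d$ and $\beta=\alpha/(2r^2)$. Since $\alpha d\le r$, we have $r_i=r(1+O(\nu))$ and $\beta r\le1/(2d)$. Define
\begin{equation}
V=\operatorname{diag}(1/r_i),\qquad
U_{ij}=\frac{\alpha}{r_i+r_j}\Bigl(\frac{A_{ij}}{r_j}+\frac{A_{ji}}{r_i}\Bigr)=\beta B_{ij}(1+O(\nu)).
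\end{equation}
Substitution into \eqref{eq:lyap} gives
\begin{equation}
\Ly(\sigma-V-U)=E:=\alpha(AU+UA^\T).
\end{equation}
All terms in these matrix products are nonnegative, so $E_{ij}=\alpha\beta W_{ij}(1+O(\nu))$. We have $W_{ii}\le4k_i$. Moreover $dp\nu=o(d/\ell)$, because $p\nu\ell=\sqrt d\,\ell^{3/2}/N\to0$. With (P2) this yields
\begin{equation}
E_{ii}=O(\alpha\beta d),\qquad E_{ij}=4\alpha\beta dp+o(\alpha\beta d/\ell)\quad(i\ne j).
\end{equation}

To remove the large diagonal, let $V'$ be the diagonal matrix with entries
\begin{equation}
V'_{ii}=\frac{E_{ii}-4\alpha\beta dp}{2r_i}=O(\beta).
\end{equation}
The matrix $\Ly(V')$ has diagonal entries $E_{ii}-4\alpha\beta dp$. Its off-diagonal entries are $O(\alpha\beta)=o(\alpha\beta d/\ell)$. Also $\Ly(\one\one^\T)=2\,\one\one^\T$. Consequently, every entry of
\begin{equation}
\Ly\bigl(\sigma-V-U-V'-2\alpha\beta dp\,\one\one^\T\bigr)
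\end{equation}
is $o(\alpha\beta d/\ell)$. By \eqref{eq:osc}, any two entries of $\sigma-V-U-V'$ differ by $o(\beta)$.

Let $\mu\ge0$ be the covariance of one fixed non-link. Then
\begin{equation}\label{eq:entries}
\sigma_{ij}=\mu+\beta\,(B_{ij}+o(1))\quad(i\ne j),\qquad
\sigma_{ii}=\mu+\frac1{r_i}+O(\beta).
\end{equation}
The average of all entries is therefore $\mu+(1+O(\nu))/(Nr)+O(\beta)$. We equate it with \eqref{eq:mean} and multiply by $r$. Since $(r-1)/N=\alpha p$, and $\beta r$ and $1/N$ are $O(1/d)$, the result is
\begin{equation}\label{eq:mu}
\mu r=\alpha p\,(1+O(\nu^2))+O(1/d).
\end{equation}

\subsection{The Gap Between Links and Non-Links}

Put $v=\mu+1/r$, $c=\mu/v$ and $\lambda=\beta/v$. Then $c/(1-c)=\mu r$, so \eqref{eq:mu} proves \eqref{eq:c}. Moreover $0<\lambda\le\beta r\le1/(2d)$.

We have $1/r_i=1/r-2\beta\kappa_i(1+O(\nu))$ and $\nu\kappa_i=O(\ell)$. Thus \eqref{eq:entries} gives
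\begin{equation}
\sigma_{ii}/v=1-2\lambda\,(\kappa_i+O(\ell)).
\end{equation}
The deviation from $1$ is $O(\lambda d\nu)=o(1)$, and its square is $O(\lambda^2d\ell)=O(\lambda\ell)$. Expanding the square roots, we find
\begin{equation}
C_{ij}=\bigl[c+\lambda(B_{ij}+o(1))\bigr]\bigl[1+\lambda(\kappa_i+\kappa_j+O(\ell))\bigr].
\end{equation}
The second factor is $1+o(1)$, so multiplying out proves \eqref{eq:expansion}.

Links have $B_{ij}\ge1$ and non-links have $B_{ij}=0$. By \eqref{eq:expansion}, (P3) and $\ell=o(\Gamma)$,
\begin{equation}\label{eq:gap}
\min_{\text{links}}C_{ij}-\max_{\text{non-links}}C_{ij}=\lambda\bigl[1-(1+o(1))\,c\,\Gamma+o(1)\bigr].
\end{equation}
The network is reconstructible exactly when this gap is positive. By \eqref{eq:mu} and $\Gamma=o(d)$,
\begin{equation}
\mu r\Gamma=(1+o(1))\,\frac{\alpha}{\alpha_\star}+o(1).
\end{equation}
If $\alpha\le(1-\varepsilon)\alpha_\star$, then $c\Gamma\le\mu r\Gamma\le1-\varepsilon+o(1)$, and the gap is positive. If $\alpha\ge(1+\varepsilon)\alpha_\star$, then
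\begin{equation}
\frac1{c\Gamma}=\frac1\Gamma+\frac1{\mu r\Gamma}\le\frac1{1+\varepsilon}+o(1),
\end{equation}
and the gap is negative. All error terms are uniform in $\alpha$, so both conclusions hold simultaneously for all couplings in their ranges. \qed

\end{document}
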